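# A Doubling Test for Randomized Nonlinear Projections

Claude

*Autonomous unpublished manuscript*

We give a short proof of the main theorem of Cowen and Priebe, which bounds the time needed to recover a cluster from distances to small random subsets of the data. Instead of cutting a projection at its largest gap, we cut it wherever the distance more than doubles. This test is the definition of a witness, so no lemma about gaps is needed, and one estimate handles both the supervised and the unsupervised case. The hypotheses, running times, and success probability are unchanged. Recovery means that the cluster appears in a list of certified clusters. Examples show that the original wording needs this correction and that the largest-gap rule can fail with probability one.

THE PROBLEM. Let $X$ be a collection of $n$ observations in $\Re^d$, with repetitions allowed, and let $C$ be an unknown cluster containing at least $\delta n$ of them. We wish to find $C$. In the *unsupervised* case only $X$ is given. In the *supervised* case we may also draw uniformly at random from $C$.

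*Earlier work.* Distances to random subsets serve as coordinates in the embeddings of Bourgain [1] and of Linial, London, and Rabinovich [2]. Cowen and Priebe [3] applied them to clustering. Their main theorem, in the section "The Algorithm," bounds the time needed to recover $C$, and theirs is the only proof of it that we know. That proof defines perfect clustering through the largest spacing of a projection and uses a lemma to connect this notion with witnesses. It then amplifies the success probability in two stages and adds a further sampling argument for the unsupervised case.

The projections and definitions below come from [3], as does the plan of sampling until a witness appears. Repeating a small sample until it lies inside the target is also the principle of Fischler and Bolles [4]. Returning a list when the data do not determine the target is the list clustering model of Balcan, Blum, and Vempala [5].

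## OVERVIEW OF THE METHOD

We project the data to the line, sort, and compare each value with twice its predecessor.

DEFINITION. For nonempty $D\subseteq X$, the *approximate distance clustering (ADC) map* of $D$ is
$$f_D(x)=\min_{y\in D}\|x-y\|.$$

As in [3], the size $k$ of $D$ is a constant and a distance evaluation costs one step. If coordinates are counted, the term $nk$ below becomes $nkd$. Drawing a uniform $k$-subset of $X$, or of $C$ in the supervised case, costs $O(k)$ steps.

## MEASURES OF CLUSTERING

DEFINITION. Let $C\subsetneq X$ with $|C|\ge k$. A $k$-subset $D$ of $C$ is a *witness* for $C$ if
$$2\max_{x\in C}f_D(x)<\min_{x\in X\setminus C}f_D(x).\tag{1}$$
The set $C$ is *$k$-clusterable* if it has a witness. It is *strongly $(k,\epsilon)$-clusterable* if at least a fraction $\epsilon>0$ of its $k$-subsets are witnesses.

## THE ALGORITHM

Fix $\alpha>0$. Put $p=\epsilon$ in the supervised case and $p=\epsilon(\delta/e)^k$ in the unsupervised case. Perform $\lceil\alpha/p\rceil$ independent rounds of the following.

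1. Draw a uniform $k$-subset $D$ of $C$ (supervised) or of $X$ (unsupervised).
2. Sort the observations as $x_1,\dots,x_n$ in nondecreasing order of $f_D$.
3. Report $\{x_1,\dots,x_j\}$ for every $j<n$ such that $2f_D(x_j)<f_D(x_{j+1})$.

A round stores its ordering once and records each reported set by its index $j$.

THEOREM. *Let $C$ be strongly $(k,\epsilon)$-clusterable, with $|C|\ge\delta n$. The algorithm reports $C$ with probability $>1-2^{-\alpha}$, and every set it reports is $k$-clusterable. With $c(\alpha)=\alpha+1$, its running time is*
$$O\big(c(\alpha)\,\delta^{-k}\epsilon^{-1}(nk+n\log n)\big)$$
*in the unsupervised case and*
$$O\big(c(\alpha)\,\epsilon^{-1}(nk+n\log n)\big)$$
*in the supervised case.*

*Proof.* A round reports exactly the sets for which $D$ is a witness. Indeed, any set satisfying (1) is an initial segment of the ordering, and for an initial segment (1) is the test in step 3. A segment that passes the test contains $D$, since $f_D(x_{j+1})>0$.

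The sample lies in $C$ with probability $1$ in the supervised case, and otherwise with probability
$$\binom{|C|}{k}\Big/\binom nk\ \ge\ \frac{(|C|/k)^k}{(en/k)^k}\ \ge\ (\delta/e)^k.$$
Given that it lies in $C$, it is uniform there. So each round reports $C$ with probability at least $p$, and all rounds miss $C$ with probability at most $(1-p)^{\lceil\alpha/p\rceil}\le e^{-\alpha}<2^{-\alpha}$.

There are at most $(\alpha+1)/p$ rounds, each consisting of $nk$ distance evaluations, one sort, and one scan. ∎

The unsupervised bound absorbs the constant $e^k$. If $\delta n\ge k^2$, this constant can be replaced by $2$. In that case we may take $p=\epsilon\delta^k/2$, because with $m=|C|$,
$$\prod_{i=0}^{k-1}\frac{m-i}{n-i}\ \ge\ \delta^k\prod_{i=0}^{k-1}\Big(1-\frac im\Big)\ \ge\ \delta^k\Big(1-\frac{k(k-1)}{2m}\Big)\ \ge\ \frac{\delta^k}2 .$$

The event that $C$ is reported is precisely the event considered in the proof in [3], namely that some sample is a witness for $C$. Reading "recovers $C$" as "reports $C$" therefore loses nothing that the original argument provides.

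## EXAMPLES

These examples are not used in the proof. They show why the procedure and the wording of [3] must be amended.

*The largest gap.* Place $s$ observations at each of the positions $0,1,4,100$ on a line, and let $k=2$. Let $C$ consist of the observations at any two positions. A random pair from $C$ meets both positions with probability $s/(2s-1)>1/2$, and such a pair is a witness. Thus all six choices of $C$ satisfy the hypothesis with $\delta=\epsilon=1/2$.

Take $C$ at $0$ and $1$. For every pair $D\subseteq C$, the map $f_D$ is at most $4$ at the first three positions and at least $99$ at the last. The procedure of [3] cuts at the largest gap, and accepts if one side spans less than that gap and the labeled points lie on the left. In the supervised case it therefore always stops in its first round, having merged the observations at $4$ with $C$. The fault lies in the lemma of [3], whose proof treats the gap between $C$ and its complement as the largest one.

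*The need for a list.* The six clusters above give three different partitions of the same data. An unsupervised procedure that returns one partition returns at least one of these three with probability at most $1/3$. Hence no algorithm satisfies the unsupervised statement if recovery means a single answer.

*The dependence on $k$.* Among $2k$ distinct points, every $k$-subset is its own witness, and so satisfies the hypothesis with $\epsilon=1$ and $\delta=1/2$. A list containing each of them with probability above $1/2$ has expected length at least $\frac12\binom{2k}{k}\ge 4^k/(4k+2)$, whereas $\delta^{-k}=2^k$. For unrestricted $\delta n$, the implied constant must therefore grow exponentially with $k$ in any algorithm that spends at least one step per reported set.

*A single answer in the supervised case.* Here a single answer can be had within the stated time, by the coupon collector argument [6] and without any projection. Draw $\lceil (n/k)(\ln n+\alpha)\rceil$ uniform $k$-subsets of $C$ and return their union. A given point of $C$ lies in each subset with probability at least $k/n$, so it is missed with probability at most $e^{-\alpha}/n$. The union equals $C$ with probability $>1-2^{-\alpha}$, and the time is $O(c(\alpha)\,n\log n)$.

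This uses many labels, and $\Omega(n)$ are unavoidable in general. Place $n-2$ observations at $0$, one at $1$, and one at $4$. Let $C$ consist of those at $0$, and let $C'$ consist of those at $0$ and $1$. Both sets are strongly $(1,1)$-clusterable. With probability at least $1-q/(n-1)$, a sequence of $q$ draws from $C'$ avoids position $1$, and it is then distributed as $q$ draws from $C$. A procedure that uses $q$ draws and is correct with probability above $3/4$ on both targets must have $\frac34\big(1-\frac q{n-1}\big)<\frac14$. This gives $q>2(n-1)/3$.

## MULTIPLE CLUSTERS

For completeness we also prove the other theorem of [3]. The constructions in this section are theirs, and we only shorten the verification.

DEFINITION. A set is *$k$-separable* if some $k$-subset $D$ of it satisfies (1) without the factor $2$. An *$r$-dimensional ADC map* has the form $(f_{D_1},\dots,f_{D_r})$. It *separates* $g$ clusters if their images lie in distinct regions cut out by $g-1$ hyperplanes.

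THEOREM. *Every partition of $X$ into $k$-separable clusters $C_1,\dots,C_g$ is separated by a $(g-1)$-dimensional ADC map. For some such data, separation requires $r\ge\log_2 g$, and it requires $r\ge g-1$ if each $D_i$ is a single point.*

*Proof.* For each $i<g$, choose $D_i$ and $t_i$ so that $f_{D_i}<t_i$ on $C_i$ and $f_{D_i}>t_i$ elsewhere. The image of $C_j$ lies below the hyperplane $z_i=t_i$ if $i=j$ and above it otherwise. Distinct clusters thus occupy distinct regions.

For the lower bounds, let each cluster be $k$ copies of one of the $g$ vertices of a regular simplex with unit edges. Then $f_D$ is $0$ at the vertices that $D$ meets and $1$ at the others. The $g$ images must be distinct points of $\{0,1\}^r$, so $g\le2^r$. If each $D_i$ is a single point, at least $g-r$ vertices map to $(1,\dots,1)$, so $g-r\le1$. ∎

## DISCUSSION

The simplification comes from testing the hypothesis itself. Once step 3 is inequality (1), spacings, perfect clustering, and the lemma connecting them to witnesses are no longer needed. What remains is a standard estimate for independent trials, applied once to both cases. The proof uses only that distances are nonnegative and that each point is at distance zero from itself, so it applies to any dissimilarity with these two properties.

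We have not proved the main theorem for the largest-gap procedure, or with a single unsupervised answer, because both statements are false. In the unsupervised case, a single answer requires a further assumption. For example, suppose $C$ is the only $k$-clusterable set with at least $\delta n$ points. Stopping at the first reported set of that size then returns $C$ within the same bounds and never returns a wrong set.
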